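# THE NUMBER OF LINE SEARCHES NEEDED FOR GRADIENTS OF CONVEX PROBABILISTIC CONSTRAINTS WITH GAUSSIAN AND RELATED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a constraint is convex in a Gaussian random vector, the gradient of its probability is commonly computed from the points where rays issuing from the mean leave the feasible set. We ask whether this is an efficient way of probing the constraint. Consider continuously differentiable constraints in large dimension $m$ which hold with probability at least a fixed $p>1/2$, and whose boundary has bounded Gaussian perimeter and moves with bounded speed as the decision changes. With $N$ rays chosen in advance, by any sampling scheme, the best worst-case mean square error is of order $\min\{1,m^{1/2}/N\}$. We prove a gradient formula, based on short segments tangent to spheres about the mean, which reduces this to $\min\{1,m^{1/4}/N\}$. For $N\le \exp(\sqrt m/6)$, no method achieves a better order, even if it is adaptive and may solve an arbitrary optimization problem over the feasible set in each step. The lower bound already holds for estimating the Gaussian perimeter of a convex body. The results extend to elliptical distributions whose radial law satisfies a log-concavity condition and a bound on its concentration. For Student's distribution with a large number $\nu$ of degrees of freedom, $m$ is replaced by a quantity of order $\min\{m,\nu\}$.

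**Key words.** probabilistic constraints, gradients of probability functions, spherical-radial decomposition, oracle complexity, Gaussian perimeter

**AMS subject classifications.** 90C15, 65C05, 65Y20, 52A22

## 1. Introduction.

In probabilistic programming, a decision $x\in\mathbb R^n$ is accepted if

$$\varphi(x):=\mathbb P(g(x,\xi)\le 0)\ge p, \tag{1.1}$$

where $\xi$ is an $m$-dimensional random vector and $p$ is a safety level. Nonlinear programming solvers need $\nabla\varphi$ as well as $\varphi$. The gradient is an integral over the surface $g(x,\cdot)=0$ [20], which samples of $\xi$ do not hit. One therefore either smooths the integral, at the price of a bias, or locates points of the surface by line searches; see [15].

The standard choice of lines comes from the spherical-radial decomposition. A standard Gaussian vector can be written as $\xi=\eta\zeta$, where $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$ and the independent radius $\eta$ has the chi-density $f_\eta$. Suppose that $g$ is continuously differentiable and convex in its second argument, and that $g(x,0)<0$. Let $\rho(v)\in(0,\infty]$ be the distance at which the ray with direction $v$ leaves the set $\{g(x,\cdot)\le0\}$. Van Ackooij and Henrion [21] proved, under a growth condition, that

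$$\nabla\varphi(x)=-\int_{\{\rho<\infty\}}\frac{f_\eta(\rho(v))}{\langle\nabla_zg(x,\rho(v)v),v\rangle}\,\nabla_xg(x,\rho(v)v)\,d\mu_\zeta(v). \tag{1.2}$$

The case of bounded sets goes back to [18], and extensions to inequality systems and nonsmooth data can be found in [8, 22]. It was proposed in [21] to evaluate (1.2) with efficient sampling schemes for the sphere, such as those of [4, 6].

For *values* of $\varphi$, the efficiency of this approach has been studied in some detail. Its variance never exceeds that of crude Monte Carlo [21, (1.5)], so the number of rays needed for a given absolute accuracy is bounded independently of $m$. Henrion, Stadler, and Wechsung [9] identify situations where the gain is large. Wang and Stadler [23] show that the gain fades when redundant dimensions are added, and they restrict the decomposition to a leading subspace. We ask the corresponding question for *gradients*: how many line searches does $\nabla\varphi$ require, and are rays the right lines to use?

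It turns out that rays chosen in advance need a number of searches proportional to $m^{1/2}$, while the optimal order is $m^{1/4}$. These are worst-case statements for large $m$. They concern constraints of probability at least $p>1/2$ whose boundary has bounded Gaussian perimeter and bounded normal speed, and optimality is proved for budgets up to $\exp(\sqrt m/6)$. The geometric reason is that the mass of $\xi$ lies in a shell of relative width $m^{-1/2}$, and only boundary points in this shell carry noticeable weight. A ray traverses the shell by the shortest route. A tangent line stays in it over an angle of order $m^{-1/4}$ and so has a much better chance of meeting the boundary there.

Our constructions draw on convex geometry. Ball [1] used a weighted version of Cauchy's projection formula to bound the Gaussian perimeter of convex sets by $4m^{1/4}$. Nazarov [13] showed with a random polytope that this order is attained, and Livshyts [12] treated rotation invariant log-concave measures. Our gradient formula turns Ball's idea into an exact identity with explicit bounded weights. Our lower bound uses a thinned Nazarov polytope intersected with a ball. Its perimeter can be kept bounded, so the difficulty does not come from the size of the integral. Similar bodies occur in lower bounds for convexity testing [5], and a single cap is hidden by means of a squared distance function in [16]. A discrete relative of our problem is the estimation of the influence of a monotone Boolean function [17]. Random needles are also used to *test* surface area in [10]; there the set may be altered on a part of small measure, and the dependence on the dimension disappears. We are not aware of an earlier determination of the number of queries needed to estimate $\nabla\varphi$ or the Gaussian perimeter of a convex body.

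We begin with the limitations of rays. The new formula is derived in section 3, and its optimality is proved in section 4. Section 5 specializes the results to Gaussian and Student distributions.

## 2. Limitations of sampling on the sphere in high dimension.

Throughout, $m\ge4$, and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable and convex in its second argument. The vector $\xi=\eta\zeta$ has a continuous, rotation invariant density $f$. Nondegenerate elliptical vectors with a continuous density are reduced to this case by absorbing an affine map into $g$. If $\omega_m$ denotes the area of $\mathbb S^{m-1}$, the density of $\eta$ satisfies $f_\eta(\|z\|)=\omega_m\|z\|^{m-1}f(z)$. We put

$$J(r):=rf_\eta(r),\qquad a:=\mathbb E\,\eta^{-1},\qquad k(y):=a^{-1}f_\eta(e^y),\qquad \lambda:=\sup k .$$

Then $k$ is a probability density on $\mathbb R$, and $1/\lambda$ measures the relative width of the shell in which $\xi$ concentrates. Our standing assumption is

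$$k\text{ is log-concave},\qquad \lambda\le\sqrt m,\qquad \tfrac12\le a\sqrt m\le2. \tag{2.1}$$

The last condition only fixes the scale of $\xi$, on which $\lambda$ does not depend. In section 5 we verify (2.1) for Gaussian and Student vectors. In the Gaussian case, $\lambda\sim\sqrt{m/\pi}$.

Let $M(x):=\{z\mid g(x,z)\le0\}$. Fix $\bar x$ such that $g(\bar x,\cdot)$ takes a negative value. Let $S$ be the boundary of $M:=M(\bar x)$, and let $\mathbf n$ be its outer unit normal. On $S$ we define

$$d\sigma:=f\,d\mathcal H^{m-1},\qquad \beta(z):=\langle\mathbf n(z),z\rangle,\qquad \psi(z):=-\frac{\nabla_xg(\bar x,z)}{\|\nabla_zg(\bar x,z)\|}.$$

We call $\sigma(S)$ the *perimeter* of $M$. The components of $\psi$ are the normal speeds of $S$ under changes of the decision variables. We use $\sigma$, $\mathbf n$, and $\beta$ for any closed convex set with nonempty interior, the last two being defined $\mathcal H^{m-1}$-almost everywhere.

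The following statement is essentially known [20, 21]. The appendix contains a short proof along the lines of [21].

**PROPOSITION 2.1.** *Let $g(\bar x,z_0)<0$ for some $z_0$. Assume that $M$ is bounded or that, for some neighborhood $U$ of $\bar x$,*

$$\sup_{x\in U}\|\nabla_xg(x,z)\|\,\|z\|^mf(z)\to0\qquad(\|z\|\to\infty).$$

*Then $\varphi$ is continuously differentiable near $\bar x$, the function $\psi$ is $\sigma$-integrable, and $\nabla\varphi(\bar x)=\int_S\psi\,d\sigma$.*

The growth conditions of [21] for Gaussian and Student vectors imply the one above.

If $0\in\operatorname{int}M$, the central projection of $S$ onto the sphere has Jacobian $\beta(z)\|z\|^{-m}$. Hence, for nonnegative or integrable $F$,

$$\int_SF\,d\sigma=\int_{\{\rho<\infty\}}\frac{J(\rho(v))}{\beta(\rho(v)v)}\,F(\rho(v)v)\,d\mu_\zeta(v). \tag{2.2}$$

For $F=\psi$ this is (1.2). Let $G_0$ be the integrand of (1.2), including its sign, at a uniformly distributed direction, with $G_0:=0$ if $\rho=\infty$. Applying (2.2) once more gives

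$$\mathbb E\|G_0\|^2=\int_S\frac{J(\|z\|)}{\beta(z)}\,\|\psi(z)\|^2\,d\sigma(z). \tag{2.3}$$

We compare methods on the following class. A single decision variable suffices for our lower bounds.

**DEFINITION 2.2.** *For $p\in(1/2,1)$ and $A\ge1$, the class $\mathcal G(p,A)$ consists of all $g$ as above, with $n=1$ and $\bar x=0$, such that every $M(x)$ is compact and*

$$g(0,0)<0,\qquad\varphi(0)\ge p,\qquad\sigma(S)\le A,\qquad|\psi|\le1\ \text{ on }S.$$

*The* risk *of a method with output $\widehat D$ on a class is the supremum of $\mathbb E|\widehat D-\varphi'(0)|^2$ over that class.*

From now on, $\delta:=(1-p)/4$. The letters $c,C$ denote positive constants depending only on $p$, and "$\lambda$ is large" means that $\lambda$ exceeds such a constant. By (2.1), $m$ is then large too. The next lemma is proved in the appendix.

**LEMMA 2.3.** *If $\lambda$ is large, there is a radius $R$ such that, with $R':=Re^{-1/(4\lambda)}$, the following hold:*

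1. *$\sqrt m/3\le R\le3\sqrt m$ and $\delta/2<\mathbb P(\eta>R)<2\delta$.*
2. *$J\le3\lambda$ everywhere, and $J\ge\delta\lambda/2$ on $[R',R]$.*

We also recall that the coordinate $\zeta_1$ has a density $f_1$ proportional to $(1-t^2)_+^{(m-3)/2}$, and that

$$f_1\le\sqrt{m/(2\pi)},\qquad\mathbb P(\zeta_1>t)\le e^{-mt^2/2}\quad(t\ge0); \tag{2.4}$$

see [2, Lemma 2.2] for the second bound. The density of $\sqrt m\,\zeta_1$ converges locally uniformly to the standard normal density $\phi$.

A *ray method* of size $N$ selects directions $v_1,\dots,v_N$ with an arbitrary joint law that does not depend on $g$. It observes the points $z_i=\rho(v_i)v_i$ and the full gradients $\nabla g(0,z_i)$, and it returns an arbitrary function of these data. This includes (1.2) combined with any deterministic or randomized quadrature rule on the sphere.

**THEOREM 2.4.** *Let $\lambda$ be large and $A,N\ge1$. Every ray method of size $N$ has risk at least $c\min\{1,\lambda/N\}$ on $\mathcal G(p,A)$. The average of $N$ independent copies of $G_0$ has risk at most $CA\lambda/N$.*

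*Proof.* By (2.1) and (2.4), the density of $\xi_1=\eta\zeta_1$ is at most $a\sqrt{m/(2\pi)}<0.8$. Since $M$ lies in each of its supporting half-spaces, $p\le1/2+\beta(z)$ on $S$. The upper bound now follows from (2.3) and $J\le3\lambda$.

For the lower bound we use the classical device of bumps with random signs; see [14]. Define $L>0$ by $e^{-L^2/2}=2\delta$, put $D:=LR/\sqrt m$, and for $u\in\mathbb S^{m-1}$ let

$$g_u(z):=\langle u,z\rangle+D\left(\|z\|^2/R^2-2\right).$$

On $S=\{g_u=0\}$ the gradient of $g_u$ has the constant norm $\Lambda:=\sqrt{1+8L^2/m}$. Moreover, $\rho(v)=r$ if and only if $\langle u,v\rangle=t(r)$, where $t(r):=D(2/r-r/R^2)$ is decreasing. At such a boundary point,

$$\beta=D(2+r^2/R^2)/\Lambda=r^2|t'(r)|/\Lambda .$$

Therefore (2.2) yields, for large $\lambda$,

$$\sigma(S)=\Lambda\int_0^\infty r^{-1}f_\eta(r)f_1(t(r))\,dr\le0.8\,\Lambda\le1 .$$

Since $t(R)=L/\sqrt m$, we also have

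$$\mathbb P(g_u(\xi)>0)\le\mathbb P(\eta>R)+\mu_\zeta(\rho<R)\le4\delta=1-p.$$

Let $Z:=\{z\in S\mid R'<\|z\|<R\}$ and $\theta:=R/R'$. The directions leading to $Z$ have measure

$$\pi_0=\mathbb P\left(L<\sqrt m\,\zeta_1<L(2\theta-\theta^{-1})\right).$$

Thus $\lambda\pi_0\to\frac34L\phi(L)$ as $\lambda\to\infty$. On $Z$ we have $\beta\le3D\le9L$ and $J\ge\delta\lambda/2$, so $\sigma(Z)\ge c$ by (2.2).

Put $K:=\lceil2N\pi_0\rceil$. Divide $(R',R)$ into $K$ intervals that cut $Z$ into zones of equal $\sigma$-measure. Choose smooth functions $\chi_j$ with values in $[0,1]$, compactly supported in the interior of the $j$th interval, such that $\int_S\chi_j(\|z\|)\,d\sigma\ge\sigma(Z)/(2K)$. For signs $\varepsilon_j=\pm1$ define

$$g(x,z):=g_u(z)-\Lambda\tau\tanh(x/\tau)\sum_{j=1}^K\varepsilon_j\chi_j(\|z\|).$$

As $g_u$ is strongly convex, $g(x,\cdot)$ is convex for every $x$ if $\tau>0$ is small. We have $\psi=\sum_j\varepsilon_j\chi_j(\|z\|)$, and hence $g\in\mathcal G(p,1)$.

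Now choose $u$ and the signs independently and uniformly. The number $H$ of observed points in $Z$ has expectation $N\pi_0\le K/2$. Given $u$ and the directions, the observations depend on at most $H$ of the signs. Each other sign contributes at least $(\sigma(Z)/(2K))^2$ to the conditional variance of $\varphi'(0)=\int_S\psi\,d\sigma$. The risk is therefore at least

$$\mathbb E(K-H)\,\frac{\sigma(Z)^2}{4K^2}\ge\frac{\sigma(Z)^2}{8K}\ge c\min\{1,\lambda/N\}.\qquad∎$$

## 3. A gradient formula based on tangent segments.

We now replace the ray by a segment. Put

$$\ell:=(1+\lambda)^{-1/2},\qquad h:=\tfrac12\log(1+\ell^2),\qquad \hat k(y):=\frac{\max_{[y,\,y+h]}k}{1+\lambda h}.$$

If $y_0$ is a mode of $k$, the numerator of $\hat k(y)$ equals $k(y+h)$ for $y\le y_0-h$, equals $\lambda$ on $[y_0-h,y_0]$, and equals $k(y)$ for $y\ge y_0$. Hence $\hat k$ is a probability density.

Let $(u,v)$ be a uniformly distributed pair of orthonormal vectors. Let $r>0$ be independent of this pair, with $\log r$ having density $\hat k$. Our random segment is

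$$\Sigma:=\{r(u+tv)\mid-\ell\le t\le\ell\}.$$

It touches the sphere of radius $r$ at its midpoint, and its law does not depend on $g$.

The weights involve one auxiliary function of a single variable,

$$b(\gamma):=\mathbb E\left|\gamma T+\sqrt{1-\gamma^2}\,\Theta\right|\qquad(-1\le\gamma\le1).$$

Here $T$ is uniform on $[-\ell,\ell]$, and $\Theta$ is a coordinate of an independent uniform point of $\mathbb S^{m-2}$. To a point $z=r(u+tv)\in\Sigma\cap S$ we assign the weight

$$w(z):=\frac{(1+t^2)\,f_\eta(\|z\|)}{2\ell\,\hat k(\log r)\,b\big(\beta(z)/\|z\|\big)}, \tag{3.1}$$

understood as zero if $f_\eta(\|z\|)=0$.

**LEMMA 3.1.** *Let $S$ be the boundary of a closed convex set $M$ with nonempty interior. Almost surely, $\Sigma\cap S$ has at most two points, and the normal is unique at each of them. For every Borel function $F\ge0$ on $S$,*

$$\mathbb E\sum_{z\in\Sigma\cap S}w(z)F(z)=\int_SF\,d\sigma. \tag{3.2}$$

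*Proof.* Let $P_v$ be the orthogonal projection onto $v^\perp$. Given $v$, the midpoint $y=ru$ has the density

$$\pi(y)=\frac{\hat k(\log\|y\|)}{\omega_{m-1}\|y\|^{m-1}}$$

on $v^\perp$. A line through $\operatorname{int}M$ meets $S$ at most twice. If $y+\mathbb Rv$ meets $S$ but not $\operatorname{int}M$, then $y$ lies on the boundary of the convex set $P_v(\operatorname{int}M)$, which is a null set in $v^\perp$. The points of $S$ without a unique normal also project onto a null set. This proves the first assertion.

The restriction of $P_v$ to $S$ has Jacobian $|\langle\mathbf n,v\rangle|$. By the area formula and Fubini's theorem, the left-hand side of (3.2) equals

$$\int_SF(z)\ \mathbb E_v\Big[\mathbb I_{\{|t|\le\ell\}}\,w\,|\langle\mathbf n(z),v\rangle|\,\pi(P_vz)\Big]\,d\mathcal H^{m-1}(z), \tag{3.3}$$

where $r=\|P_vz\|$ and $t=\langle z,v\rangle/r$ are now functions of $(z,v)$.

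Fix $z\neq0$ and put $\gamma:=\beta(z)/\|z\|$. We have

$$v=\frac{t\,z/\|z\|+v'}{\sqrt{1+t^2}},\qquad r=\frac{\|z\|}{\sqrt{1+t^2}},$$

where $v'$ is uniform on the unit sphere of $z^\perp$ and independent of $t$. The variable $t/\sqrt{1+t^2}$ has density $f_1$, so $t$ has density $(\omega_{m-1}/\omega_m)(1+t^2)^{-m/2}$. Moreover, $\langle\mathbf n,v'\rangle$ has the law of $\sqrt{1-\gamma^2}\,\Theta$. The inner expectation in (3.3) is therefore

$$\frac1{\omega_m\|z\|^{m-1}}\int_{-\ell}^{\ell}w\,\frac{\hat k(\log r)}{1+t^2}\ \mathbb E\left|\gamma t+\sqrt{1-\gamma^2}\,\Theta\right|dt .$$

For $|t|\le\ell$ we have $\log\|z\|\in[\log r,\log r+h]$, and hence

$$f_\eta(\|z\|)\le a(1+\lambda h)\,\hat k(\log r). \tag{3.4}$$

In particular, $\hat k(\log r)>0$ on the whole range of integration whenever $f_\eta(\|z\|)>0$. Inserting (3.1) and the definition of $b$, we find that the inner expectation is $f_\eta(\|z\|)/(\omega_m\|z\|^{m-1})=f(z)$. ∎

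The weight $J/\beta$ of a ray is typically of order $\lambda/\beta$. The new weights obey a bound of order $\sqrt{1+\lambda}$, whatever the position of the tangent plane.

**LEMMA 3.2.** *One has $0\le w\le5\sqrt{1+\lambda}$.*

*Proof.* We have $\mathbb E|T|=\ell/2$. The product of $\Theta$ and an independent chi-variable with $m-1$ degrees of freedom is standard normal, so $\mathbb E|\Theta|\ge\sqrt{2/(\pi m)}$. Since $T$ and $\Theta$ are independent and centered, Jensen's inequality gives

$$b(\gamma)\ge|\gamma|\,\ell/2,\qquad b(\gamma)\ge\sqrt{1-\gamma^2}\,\sqrt{2/(\pi m)} .$$

Using $\lambda\le\sqrt m$ and $m\ge4$, we obtain

$$b(\gamma)^{-2}\le4(1+\lambda)+\pi m/2\le5m. \tag{3.5}$$

Next, $\lambda h\le\lambda\ell^2/2=(1-\ell^2)/2$. By (3.4),

$$w\le\frac{a(1+\ell^2)(3-\ell^2)}{4\ell\,b}\le\frac a{\ell\,b}. \tag{3.6}$$

The claim follows from (3.5) and $a\sqrt m\le2$. ∎

We can now state the gradient formula.

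**THEOREM 3.3.** *Assume (2.1) and the hypotheses of Proposition 2.1, and define*

$$G:=-\sum_{z\in\Sigma,\ g(\bar x,z)=0}w(z)\,\frac{\nabla_xg(\bar x,z)}{\|\nabla_zg(\bar x,z)\|}. \tag{3.7}$$

*The sum almost surely has at most two terms, and*

$$\nabla\varphi(\bar x)=\mathbb E\,G,\qquad \mathbb E\|G\|^2\le10\sqrt{1+\lambda}\int_S\|\psi\|^2\,d\sigma .$$

*Moreover, $\|G\|\le10\sqrt{1+\lambda}\,\sup_S\|\psi\|$ almost surely.*

*Proof.* Apply Lemma 3.1 to the positive and negative parts of the components of $\psi$. By Proposition 2.1 this gives $\mathbb EG=\nabla\varphi(\bar x)$. By Lemma 3.2, the weights in (3.7) add up to at most $10\sqrt{1+\lambda}$. This proves the almost sure bound. By the Cauchy–Schwarz inequality, it also gives

$$\|G\|^2\le10\sqrt{1+\lambda}\sum_{z\in\Sigma\cap S}w(z)\|\psi(z)\|^2.$$

Now take expectations and use (3.2). ∎

*Remark* 3.1. As with (1.2), evaluating $G$ amounts to finding the zeros of a convex function of one variable and computing $\nabla g$ there. The function $b$ can be tabulated in advance. To sample $\log r$, draw from $k$ and subtract $h$ if the result is below $y_0$; with probability $\lambda h/(1+\lambda h)$, draw uniformly from $[y_0-h,y_0]$ instead. Unlike (1.2), the formula does not require $g(\bar x,0)<0$.

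*Remark* 3.2. If $g(\bar x,0)<0$, the rays that are traced anyway for the value of $\varphi$ can be reused. Integrate $\psi$ with a ray over the part of $S$ where $J/\beta\le10\sqrt{1+\lambda}$, and with an independent segment over the rest. The sum is unbiased, and its variance is at most

$$\int_S\min\{J/\beta,\,10\sqrt{1+\lambda}\}\,\|\psi\|^2\,d\sigma .$$

This never exceeds (2.3).

*Remark* 3.3. Taking $F=1$ in (3.2) shows that every convex set has perimeter at most $10\sqrt{1+\lambda}$. For the Gaussian law this recovers the order of Ball's bound [1]. It also shows that the restriction $A\le\sqrt\lambda$ in the next section loses only a constant factor.

## 4. A lower bound for adaptive methods.

One might hope to do better with curved paths, or by steering later searches with the results of earlier ones. To cover such methods, we admit two kinds of *queries*.

1. In an *evaluation*, the method specifies $(x,z)$ and receives $g(x,z)$ and $\nabla g(x,z)$.
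2. In a *search*, it specifies $x$, a closed set $E\subseteq\mathbb R^m$, and a continuous function on $E$. It receives the lexicographically smallest minimizer of that function on $E\cap M(x)$, or the information that this set is empty.

Examples of searches are finding an end of the intersection of $M(x)$ with a line, finding the first point of $M(x)$ along a simple arc, and projecting onto $M(x)$. A *method with $N$ queries* may use randomization and may choose each query as a measurable function of the earlier answers. One sample of $G$ takes at most two searches along a segment and two evaluations.

Let $\lambda$ be large, take $R$ and $R'$ from Lemma 2.3, and put

$$d:=R\sqrt{\lambda/m}\in[\sqrt\lambda/3,\,3\sqrt\lambda],\qquad s(r):=\mathbb P(r\zeta_1>d).$$

For $q>0$, let $\Pi$ be a Poisson point process on $\mathbb S^{m-1}$ with intensity measure $q\mu_\zeta/s(R)$, and define the convex body

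$$P:=\{z\mid\|z\|\le R,\ \langle u,z\rangle\le d\ \ \forall u\in\Pi\}.$$

Thus a given point of the ball violates at most $q$ of the random inequalities on average. We write $\rho$ for the radial function of $P$ and $\mathcal A(P)$ for its perimeter, and we put $\alpha(q):=\mathbb E\mathcal A(P)$.

**LEMMA 4.1.** *If $\lambda$ is large and $0<q\le0.01$, the following hold:*

1. *With probability at least $0.99$, the body $P$ satisfies $\mathcal A(P)\le9+900\,q\sqrt\lambda$ and $\int_Pf\ge1-2\delta-100q$.*
2. *$\alpha'(q)\ge\delta\sqrt\lambda/75$.*
3. *$\operatorname{Var}\mathcal A(P)\le81\,q\lambda\,e^{-\lambda/2}$.*

*Proof.* Almost everywhere on $\partial P$, we have $\beta=d$ on the flat part and $\beta=R$ on the spherical part. By (2.2),

$$\mathcal A(P)=\frac{J(R)}R\,\mu_\zeta(\rho=R)+\frac1d\int_{\{\rho<R\}}J(\rho)\,d\mu_\zeta . \tag{4.1}$$

Lemma 2.3 and $\lambda\le\sqrt m$ give $J(R)/R\le9$ and $J/d\le9\sqrt\lambda$. Put $\bar s:=s/s(R)$. For fixed $v$ and $r<R$ we have $\mathbb P(\rho(v)>r)=e^{-q\bar s(r)}$. Hence $\mathbb E\mu_\zeta(\rho<R)\le q$, and by Markov's inequality $\mu_\zeta(\rho<R)\le100q$ with probability at least $0.99$. Statement 1 follows from (4.1) and the fact that $\xi\notin P$ implies $\eta>R$ or $\rho(\zeta)<R$.

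For statement 2, we first compare $s(R')$ with $s(R)$. If $\theta\ge1$ and $0<t\le y\le1/\theta$, then

$$1-\theta^2y^2\le(1-y^2)\,e^{-(\theta^2-1)t^2}.$$

Substituting in the integral of $f_1$, we get

$$\mathbb P(\zeta_1>\theta t)\le\theta\,e^{-(m-3)(\theta^2-1)t^2/2}\ \mathbb P(\zeta_1>t).$$

With $\theta=e^{1/(4\lambda)}$ and $t^2=\lambda/m$, this yields, for large $\lambda$,

$$\bar s(R')\le\exp\left(\frac1{4\lambda}-\frac{m-3}{4m}\right)\le0.9 .$$

Taking expectations in (4.1) gives

$$\alpha(q)=\frac{J(R)}R\,e^{-q}+\frac1d\int_0^RJ(r)\,q\,e^{-q\bar s(r)}\,d\bar s(r).$$

The derivative of $qe^{-q\bar s}$ with respect to $q$ is at least $0.98$. Keeping only the interval $[R',R]$ in the differentiated integral, we find

$$\alpha'(q)\ge-\frac{3\lambda}R+\frac{0.98}d\cdot\frac{\delta\lambda}2\cdot0.1=\frac\lambda d\left(0.049\,\delta-\frac{3d}R\right).$$

Since $d/R\le\lambda^{-1/2}$, the bracket is at least $\delta/25$ for large $\lambda$. Together with $\lambda/d\ge\sqrt\lambda/3$, this proves statement 2.

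For statement 3 we use the Poincaré inequality for a Poisson process with intensity measure $\mu$ [11, Theorem 18.7]. It states that, for square integrable $F$,

$$\operatorname{Var}F(\Pi)\le\mathbb E\int\big(F(\Pi\cup\{u\})-F(\Pi)\big)^2\,d\mu(u).$$

Adding a point to $\Pi$ changes $\rho$ only on a cap of measure $s(R)$. By (4.1), it therefore changes $\mathcal A(P)$ by at most $9\sqrt\lambda\,s(R)$. The total intensity is $q/s(R)$, so the variance is at most $81\,q\lambda\,s(R)$. Finally, $s(R)\le e^{-\lambda/2}$ by (2.4). ∎

For a fixed $\tau>0$, we associate with $P$ the constraint

$$g_P(x,z):=\operatorname{dist}(z,P)^2-(\tau+x)^2. \tag{4.2}$$

It is continuously differentiable and convex in $z$, and $g_P(0,0)<0$. The set $M(x)$ is the outer parallel body of $P$ at distance $|\tau+x|$, and $\psi\equiv1$. In particular, $\varphi'(0)=\sigma(S)$.

The next lemma shows that even searches reveal little about $q$.

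**LEMMA 4.2.** *Let $q_0>0$ and $q_1=(1+\kappa)q_0$ with $0<\kappa\le1$. Apply a method with $N$ queries to $g_P$. The laws of its output for $q=q_0$ and for $q=q_1$ have total variation distance at most $\kappa\sqrt{Nq_0/2}+6q_0$.*

*Proof.* To *test* a point $y$ with $\|y\|\le R$ will mean to reveal all points of $\Pi$ in the cap $\{u\mid\langle u,y\rangle>d\}$. We show how to answer the queries by tests.

Let $P'\supseteq P$ be the ball of radius $R$ intersected with the half-spaces revealed so far. Compute the answer to the current query for $g_{P'}$ in place of $g_P$. If a search finds the set empty, this is also the correct answer for $g_P$. Otherwise, let $z$ be the evaluation point or the point returned by the search, and test its projection $y$ onto $P'$.

- Suppose the cap contains no point of $\Pi$. Then $y\in P$, so $y$ is also the projection of $z$ onto $P$. Hence $g_P$ and $g_{P'}$ have the same value and gradient at $(x,z)$, which settles an evaluation. In a search, $z$ belongs to the true feasible set and is the lexicographically smallest minimizer over a larger set, so it is the correct answer.
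- Suppose the cap contains points of $\Pi$. They are all new, because $y\in P'$. We add them, update $P'$, and repeat.

As $\Pi$ is finite, every query is eventually answered, and each query uses at most one test with an empty outcome.

Condition on the internal randomness of the method. Each cap is then determined by the outcomes of the earlier tests. By induction and the independence of a Poisson process on disjoint sets, given these outcomes, $\Pi$ is still Poisson with its original intensity outside the caps already tested. For $q=q_i$, the untested part of the next cap has intensity at most $q_i$. This has two consequences.

First, the expected number of nonempty outcomes among the first $2N$ tests is at most $2Nq_i$. If more than $2N$ tests are needed, at least $N$ of these outcomes are nonempty. This has probability at most $2q_i$.

Second, the Kullback–Leibler divergence of a Poisson process with intensity $(1+\kappa)\mu$ from one with intensity $\mu$ is the total mass of $\mu$ multiplied by

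$$(1+\kappa)\log(1+\kappa)-\kappa\le\kappa^2/2 .$$

By the chain rule, the laws of the records of the first $2N$ tests have divergence at most $Nq_0\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\kappa\sqrt{Nq_0/2}$.

The record determines the output unless more than $2N$ tests are needed. The two exceptional probabilities add up to at most $2q_0+2q_1\le6q_0$. ∎

This brings us to the main result. Let $\mathcal G^*(p,A)$ be the subclass of $\mathcal G(p,A)$ on which $\psi\equiv1$ and $\varphi(0)\le1-(1-p)/8$.

**THEOREM 4.3.** *For each $p\in(1/2,1)$ there are constants $c,C,\lambda_0>0$ with the following property. Assume (2.1), and let*

$$\lambda\ge\lambda_0,\qquad20\le A\le\sqrt\lambda,\qquad1\le N\le e^{\lambda/3}.$$

*Then the infimum $\mathcal E$ of the risks on $\mathcal G(p,A)$ of all methods with $N$ queries satisfies*

$$c\,\min\left\{A^2,\frac{A\sqrt\lambda}N\right\}\ \le\ \mathcal E\ \le\ C\,\min\left\{A^2,\frac{A\sqrt\lambda}N\right\}.$$

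*The upper bound is achieved by averaging independent copies of (3.7) or by returning zero. The lower bound already holds on $\mathcal G^*(p,A)$.*

*Proof.* Returning zero has risk at most $A^2\le A\sqrt\lambda$, which suffices for $N<4$. For $N\ge4$, Theorem 3.3 shows that the average of $\lfloor N/4\rfloor$ copies of $G$ has risk at most $80A\sqrt{1+\lambda}/N$. This proves the upper bound.

For the lower bound, put

$$c_1:=\frac\delta{500},\qquad q_0:=\frac{c_1A}{\sqrt\lambda},\qquad\kappa^2:=\min\left\{1,\frac{\sqrt\lambda}{AN}\right\},\qquad q_1:=(1+\kappa)q_0 .$$

Then $q_0\le c_1<1/4000$ and $Nq_0\kappa^2\le c_1$. By Lemma 4.1(2),

$$\alpha(q_1)-\alpha(q_0)\ge\Delta:=\frac{\delta c_1}{75}\,\kappa A .$$

We claim that, for $i=0,1$ and $q=q_i$, each of the following events has probability at least $0.99$:

(a) $\mathcal A(P)\le A-1$ and $\int_Pf\ge p$.

(b) $|\mathcal A(P)-\alpha(q_i)|\le\Delta/8$.

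(c) $|\varphi'(0)-\mathcal A(P)|\le\min\{1,\Delta/8\}$, where $\varphi$ belongs to (4.2).

For (a), use Lemma 4.1(1) together with $9+1800c_1A\le A-1$ and $200c_1\le2\delta$.

For (b), Lemma 4.1(3) bounds the variance by $162c_1A\sqrt\lambda\,e^{-\lambda/2}$, whereas $\Delta^2\ge cA\sqrt\lambda\,e^{-\lambda/3}$. Chebyshev's inequality gives the claim for large $\lambda$.

For (c), recall that the boundary measure of a convex body with interior points depends weakly continuously on the body [19, section 4.2]. As $f$ is continuous, $\sigma(S)\to\mathcal A(P)$ as $\tau\downarrow0$ for every $P$. So one sufficiently small deterministic $\tau$ serves for both values of $i$. By Lemma 2.3(1), we may also arrange that $\mathbb P(\eta>R+\tau)\ge\delta/2$. Then (a) and (c) imply $g_P\in\mathcal G^*(p,A)$.

Suppose that some method has risk at most $\Delta^2/1600$ on $\mathcal G^*(p,A)$. On each member of this class, its error is less than $\Delta/4$ with probability at least $0.99$. Applied to $g_P$ with $q=q_i$, it therefore returns, with probability at least $0.96$, a number at distance less than $\Delta/2$ from $\alpha(q_i)$. These two ranges are disjoint, so the two output laws have total variation distance at least $0.92$. However, Lemma 4.2 bounds this distance by $\sqrt{c_1/2}+6c_1<0.1$.

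Hence every method has risk greater than $\Delta^2/1600$. Since $\kappa^2A^2=\min\{A^2,A\sqrt\lambda/N\}$, the proof is complete. ∎

*Remark* 4.1. For fixed $A\ge20$ and large $\lambda$, the best risk of ray methods is of order $\min\{1,\lambda/N\}$. For $N\le e^{\lambda/3}$, the best risk of all methods is of order $\min\{1,\sqrt\lambda/N\}$. In this range, neither adaptivity nor quasi–Monte Carlo sampling improves the worst-case order achieved by independent segments.

## 5. Selected examples.

### 5.1. Gaussian distributions.

Let $\xi\sim\mathcal N(0,I_m)$. Then $k(y)$ is proportional to $\exp((m-1)y-e^{2y}/2)$. This function is log-concave, and $k$ is the density of the logarithm of a chi-variable with $m-1$ degrees of freedom. With $j:=(m-1)/2$, Stirling's formula gives

$$\lambda=\frac{2j^je^{-j}}{\Gamma(j)}=\vartheta\sqrt{\frac{m-1}\pi},\qquad0.94<\vartheta<1 .$$

Jensen's inequality gives $m^{-1/2}\le a\le(m-2)^{-1/2}$. Thus (2.1) holds. For large $m$ we have $\lambda\ge\sqrt m/2$, and Theorems 2.4 and 4.3 yield the orders $m^{1/2}$ and $m^{1/4}$ announced in the abstract.

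The difference between the two formulae is already visible for a linear constraint. Let $g(x,z)=z_1-x$ with fixed $\bar x>0$. Under the normalized measure $\sigma$, the variable $\|z\|-\sqrt m$ converges in law to $\mathcal N(0,1/2)$. Moreover, the functions $y\mapsto\sqrt{\pi/m}\,J(\sqrt m+y)$ are bounded by one and converge locally uniformly to $e^{-y^2}$. A segment almost surely meets the hyperplane at most once. From (2.3), and from the first inequalities in (3.5) and (3.6), we obtain

$$\mathbb EG_0^2\sim\frac{\phi(\bar x)}{\bar x}\sqrt{\frac m{2\pi}},\qquad\mathbb EG^2\le(0.71+o(1))\,\phi(\bar x)\,m^{1/4}.$$

When the whole boundary moves outward at comparable speeds, our bounds determine the cost of a prescribed relative accuracy.

**COROLLARY 5.1.** *Let $\xi\sim\mathcal N(0,I_m)$. Consider all $g$ with $n=1$ and compact sets $M(x)$ such that*

$$g(0,0)<0,\qquad0.9\le\varphi(0)\le0.99,\qquad\tfrac12\le\psi\le1 .$$

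*There are absolute constants $m_0$ and $\varepsilon_0>0$ such that, for $m\ge m_0$ and $e^{-\sqrt m/20}\le\varepsilon\le\varepsilon_0$, the least number of queries that yields $\varphi'(0)$ with relative root mean square error at most $\varepsilon$ on this class is, up to absolute constant factors,*

$$m^{1/4}\varepsilon^{-2}.$$

*The same holds on the subclass $\psi\equiv1$, where $\varphi'(0)$ is the Gaussian perimeter of $M$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [3] states that $\sigma(S)\ge\phi(\Phi^{-1}(\varphi(0)))$, and this is bounded below by an absolute constant on our class. By Theorem 3.3,

$$\frac{\mathbb EG^2}{\varphi'(0)^2}\le\frac{40\sqrt{1+\lambda}}{\sigma(S)}\le Cm^{1/4},$$

which gives the upper bound.

Both classes contain $\mathcal G^*(0.9,20)$, on which relative error $\varepsilon$ implies risk at most $400\varepsilon^2$. If $\varepsilon_0$ is small, Theorem 4.3 then forces $N\ge c\sqrt\lambda\,\varepsilon^{-2}$ or $N>e^{\lambda/3}$. In the second case, for large $m$,

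$$N>e^{\sqrt m/6}\ge m^{1/4}e^{\sqrt m/10}\ge m^{1/4}\varepsilon^{-2}.\qquad∎$$

### 5.2. Student's distribution.

Let $\xi\sim\mathcal T(0,I_m,\nu)$ with $\nu\ge1$. Up to an additive constant,

$$\log k(y)=(m-1)y-\tfrac{m+\nu}2\log(\nu+e^{2y}),$$

which is concave. Put $j:=(m-1)/2$ and $j':=(\nu+1)/2$, and let $B$ denote the beta function. By Stirling's formula,

$$\lambda=\frac2{B(j,j')}\,\frac{j^j\,(j')^{j'}}{(j+j')^{j+j'}}=\vartheta\sqrt{\frac{(m-1)(\nu+1)}{\pi(m+\nu)}},\qquad0.87<\vartheta<1 .$$

The number $a$ is its Gaussian counterpart multiplied by $\mathbb E\sqrt{W/\nu}$, where $W\sim\chi^2(\nu)$. By Hölder's inequality, this factor lies between $\sqrt{\nu/(\nu+2)}\ge1/2$ and $1$. Hence (2.1) holds, and $\lambda$ is of order $\min\{m,\nu\}^{1/2}$.

Theorem 3.3 therefore applies for all $\nu\ge1$, including the Cauchy case, with a constant of order $\min\{m,\nu\}^{1/4}$. When $m$ and $\nu$ are both large, Theorem 4.3 shows that this order is optimal for $N\le e^{\lambda/3}$, while by Theorem 2.4 ray methods need the order $\min\{m,\nu\}^{1/2}$.

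## 6. Concluding remarks.

On the classes considered here, the cost of a gradient is governed by the thinness $\lambda$ of the shell in which the random vector concentrates. Rays chosen in advance need a number of searches proportional to $\lambda$. Tangent segments need a number proportional to $\sqrt\lambda$, and no method does better for budgets up to $e^{\lambda/3}$.

The lower bounds concern the worst case, and constraints with special structure may be much cheaper. Searches have been counted as exact operations. Unlike a sample of (1.2), the estimator (3.7) is not obtained by differentiating the spherical-radial estimator of $\varphi$, which may matter for solvers that work with a fixed sample. Its numerical performance remains to be studied. Since Lemmas 3.1 and 3.2 need no smoothness, the formula also applies to convex inequality systems wherever their gradient is a surface integral as in Proposition 2.1.

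## Appendix.

*Proof of Proposition 2.1.* Choose a small open neighborhood $U$ of $\bar x$ and $\epsilon>0$ such that $g(x,z_0)\le-\epsilon$ on $U$. Let $\rho(x,v)\in(0,\infty]$ be the distance at which the ray $z_0+\mathbb R_+v$ leaves $M(x)$. At a finite exit point, convexity gives $\langle\nabla_zg,v\rangle\ge\epsilon/\rho$. By the implicit function theorem, $\rho$ is continuously differentiable near such $(x,v)$, with

$$\nabla_x\rho=\frac{\psi}{\langle\mathbf n,v\rangle},\qquad\|\nabla_x\rho\|\le\frac{\rho\,\|\nabla_xg\|}\epsilon .$$

Here $\psi$ and $\mathbf n$ refer to $M(x)$.

Let $F$ be continuous with compact support. Then

$$\int_{M(x)}F=\omega_m\int_{\mathbb S^{m-1}}\int_0^{\rho(x,v)}F(z_0+rv)\,r^{m-1}\,dr\,d\mu_\zeta(v).$$

Near a pair $(x,v)$ with $\rho=\infty$, the rays leave the support of $F$ for good before they leave $M(x)$, so the inner integral does not depend on $x$. Its $x$-gradient is therefore jointly continuous on $U\times\mathbb S^{m-1}$, and we may differentiate under the integral sign. The central projection from $z_0$ gives $\omega_m\rho^{m-1}d\mu_\zeta=\langle\mathbf n,v\rangle\,d\mathcal H^{m-1}$. Hence $x\mapsto\int_{M(x)}F$ has the continuous gradient $\int_{\partial M(x)}F\psi\,d\mathcal H^{m-1}$.

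The same change of variables shows that, for any continuous $F$,

$$\int_{\partial M(x)}|F|\,\|\psi\|\,d\mathcal H^{m-1}\le\frac{\omega_m}\epsilon\sup_{z\in\partial M(x)}|F(z)|\,\|z-z_0\|^m\,\|\nabla_xg(x,z)\| .$$

Take continuous, compactly supported $F_i$ with $0\le F_i\le f$ and $F_i=f$ on the ball of radius $i$, and apply this estimate to $f-F_i$. Under the growth condition, the right-hand side tends to zero uniformly on $U$. The same is true if $M$ is bounded: then $g(\bar x,\cdot)>0$ on a large sphere about $z_0$, so by continuity and convexity the sets $M(x)$ are uniformly bounded for $U$ small.

Thus $\int_{M(x)}F_i\to\varphi(x)$, and the gradients converge uniformly on $U$ to the asserted integral. ∎

*Proof of Lemma 2.3.* Let $y_0$ be a mode of $k$ and put $r_0:=e^{y_0}$. We first recall the bound [7]

$$k(y)\le\lambda\,e^{1-\lambda|y-y_0|}. \tag{A.1}$$

Indeed, if $k(y)=\lambda e^{-t}$, integrating the log-linear interpolation between $y_0$ and $y$ gives

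$$1\ge\lambda|y-y_0|\int_0^1e^{-t\theta}\,d\theta\ge\frac{\lambda|y-y_0|}{1+t}.$$

For $\lambda>1$, (A.1) implies

$$\int|e^{y-y_0}-1|\,k(y)\,dy\le\frac{2e}{\lambda-1}.$$

The density of $\log\eta$ is $J(e^y)=ar_0\,e^{y-y_0}k(y)$. It follows that $ar_0\to1$ and $\int|J(e^y)-k(y)|\,dy\to0$ as $\lambda\to\infty$, uniformly over all laws satisfying (2.1). By (A.1), also $J\le e\,ar_0\lambda\le3\lambda$ for large $\lambda$.

Let $K$ be the distribution function of $k$, and define $R$ by $K(\log R)=1-\delta$. Then $\mathbb P(\eta>R)\to\delta$. By log-concavity, $k/K$ is nonincreasing and $k/(1-K)$ is nondecreasing where $0<K<1$. Comparison with their values at $y_0$ gives

$$k\ge\lambda\min\{K,1-K\}.$$

Since $k\le\lambda$, we have $K(\log R')\ge3/4-\delta\ge\delta$. Hence $k\ge\delta\lambda$ on $[\log R',\log R]$. By (A.1), this interval lies within distance $(1+\log(1/\delta))/\lambda$ of $y_0$, so $ar\to1$ uniformly for $r\in[R',R]$.

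For large $\lambda$, this gives $J(r)=ar\,k(\log r)\ge\delta\lambda/2$ on $[R',R]$. Together with (2.1), it also gives $\sqrt m/3\le R\le3\sqrt m$. ∎
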